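\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}

\title{On the Sample Complexity of Inverse Reinforcement Learning\\ without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inverse reinforcement learning (IRL), a reward function is learned from an expert so that it can later be optimized. Komanduru and Honorio showed that a state-only reward learned from sampled transitions reproduces the expert if the problem is separable with a positive margin. Their sample size diverges as the margin vanishes. This paper removes the assumption and determines the cost of doing so. Call a learned reward $\eps$-correct if each of its optimal policies in the true Markov Decision Process is $\eps$-optimal for every normalized reward that explains the expert. With $n$ states, $k$ actions and discount factor $\gamma$, the minimax number of generative-model samples needed to learn such a reward is
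\[
\widetilde\Theta\left(\frac{n^3k}{(1-\gamma)^3\eps^2}\right).
\]
This is $n^2$ times the cost of forward reinforcement learning. The algorithm is a cutting-plane method that needs no assumption on the transitions or on the expert. For fixed $\gamma$, the same rate is attained without adaptive sampling, and for reward classes of dimension $d\le n/2$ the factor $n^2$ becomes $d^2$.
\end{abstract}

\section{Introduction}

Inverse Reinforcement Learning (IRL) \cite{NR} asks for a reward function that accounts for the behavior of an expert in a Markov Decision Process (MDP). The transition probabilities are usually known only through samples, while the learned reward is optimized in the true environment. Komanduru and Honorio \cite{KH19} asked how many samples make this safe for rewards that depend only on the state. They divided IRL problems into three geometric regimes. In the strictly separable regime, with margin $\beta$, they proved that $O(n^2(1-\gamma)^{-4}\beta^{-2}\log(nk))$ samples per state-action pair suffice. They argued that the boundary regime needs infinitely many samples, and they noted that the regime of a given problem may be hard to determine. They later proved a lower bound of order $n\log n$ for separable problems \cite{KH21}.

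Much of the subsequent theory estimates the set of all feasible rewards \cite{MLR} or a related reward mapping \cite{ZWB}, at a cost at most quadratic in the number of states. Those results allow arbitrary state-action rewards, for which the indicator of the expert's action already reproduces the expert. For state-only rewards the feasible set is discontinuous in the transitions \cite{MLR}. Moreover, membership in this set does not make a reward useful, since the zero reward always belongs to it. Other recent work studies the number of demonstrations needed for entropy-regularized IRL \cite{SK}. To our knowledge, it was not known how many transitions are needed, without a margin, to learn one state-only reward that is safe to optimize.

This paper answers that question. We judge a learned reward by the loss that its optimal policies incur under the expert's reward. This is the policy loss of \cite{RA}, also called the inverse learning error \cite{AD}. We show that loss $\eps$ can be guaranteed in all three regimes with $\widetilde O(n^3k(1-\gamma)^{-3}\eps^{-2})$ samples (Theorem~\ref{thm:upper}), and that no algorithm can improve the dependence on any of the four parameters (Theorem~\ref{thm:lower}). Finding an $\eps$-optimal policy for a known reward takes $\widetilde\Theta(nk(1-\gamma)^{-3}\eps^{-2})$ samples \cite{AMK,AKY}. State-only IRL is therefore harder than forward reinforcement learning by a factor $n^2$, even when the expert's policy is known exactly.

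We begin with a geometric analysis, which replaces the margin by centrality in the feasible set. It leads to a cutting-plane algorithm, whose correctness and sample complexity are then established. Central rewards have appeared before, as posterior means \cite{RA} and centroids \cite{LM}, and the ellipsoid method was applied to repeated IRL in \cite{AJS}. The difficulty here is that the feasible set cannot be estimated, and a center computed from the data may overfit them.

\section{Preliminaries}

As in \cite{KH19}, an IRL problem consists of the following.
\begin{itemize}
\item A set $S$ of $n\ge2$ states and a set $A=\{a_1,\dots,a_k\}$ of $k\ge 2$ actions.
\item Unknown stochastic matrices $P_a$. The row $P_a(i)$ is the law of the next state after action $a$ in state $i$.
\item A discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$.
\item The expert's policy $\pi_1$. Actions are labeled so that $\pi_1\equiv a_1$.
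\end{itemize}
A \emph{sample} is one independent draw from a row $P_a(i)$ chosen by the learner. Inequalities, squares and absolute values of vectors are taken entrywise. The notation $\widetilde O,\widetilde\Theta$ hides logarithmic factors.

For a reward $R\in\RR^n$ and a policy $\pi:S\to A$, the value function is $V^\pi_R=(I-\gamma P_\pi)^{-1}R$. The optimal value function is $V^*_R$, and the \emph{loss} of $\pi$ is
\[
L_R(\pi)=\|V^*_R-V^\pi_R\|_\infty .
\]
For $Y\in\RR^n$ we define the operator $D_{ai}$ and the \emph{gaps} $\Delta_{ai}$ by
\[
D_{ai}Y=Y(i)-\gamma P_a(i)Y,\qquad \Delta_{ai}(R)=D_{ai}V^*_R-R(i)\ge0 .
\]
For an array $g=(g_{ai})$, let $\Sigma^\pi g=(I-\gamma P_\pi)^{-1}(g_{\pi(i)i})_{i\in S}$ be its discounted sum along $\pi$. This map is linear and monotone, and it sends the constant $1$ to $H\one$. For every $Y$,
\begin{equation}\label{eq:tel}
Y-V_R^\pi=\Sigma^\pi\big(D_{ai}Y-R(i)\big)_{a,i},\qquad\text{in particular}\qquad V^*_R-V^\pi_R=\Sigma^\pi\Delta(R).
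\end{equation}

Let $F_{ai}^T=(P_{a_1}(i)-P_a(i))(I-\gamma P_{a_1})^{-1}$. The expert is optimal for $R$ exactly when $R$ lies in the cone $\mathcal C=\{R: F_{ai}^TR\ge0\ \forall a,i\}$ \cite{NR}, and then $\Delta_{ai}(R)=\gamma F_{ai}^TR$.

\begin{definition}[\textbf{$\eps$-Correctness}]\label{def:correct}
A reward $\hat R$ is $\eps$-correct if $L_R(\pi)\le\eps$ for every policy $\pi$ that is optimal for $\hat R$ in the true MDP and every $R\in\mathcal C$ with $\|R\|_\infty\le1$.
\end{definition}

The definition covers all of $\mathcal C$ because the data cannot tell which of its elements the expert holds. It covers all optimal policies of $\hat R$, so a constant reward gains nothing from ties.

\section{Geometric analysis without a margin}

The regimes of \cite{KH19} are determined by whether the origin lies inside (Regime~1), on the boundary of (Regime~2), or outside (Regime~3) the convex hull of the points $F_{ai}$, $a\ne a_1$. We take this hull in the hyperplane orthogonal to $\one$, which contains all the points. Regime~3 is equivalent to \emph{$\beta$-strict separability} for some $\beta>0$, meaning that some $R^*$ with $\|R^*\|_1=1$ has $F_{ai}^TR^*\ge\beta$ for all $i$ and all $a\neq a_1$.

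When the transitions are known, the regime is immaterial. If $R^\circ$ is in the relative interior of $\mathcal C$, then a constraint that is tight at $R^\circ$ is tight on all of $\mathcal C$. By \eqref{eq:tel}, $R^\circ$ is $0$-correct (see also \cite{KDVZ}). With samples we need a quantitative form of this observation: each constraint should receive a fixed fraction of the largest slack that any feasible reward gives it. A constraint that is always nearly tight may then be violated, and violating it costs little.

The center of the John ellipsoid has this property. For a convex body $K\subset\RR^p$, let $E$ be the inscribed ellipsoid of largest volume, let $c$ be its center, and put $E_\alpha=c+\alpha(E-c)$. John's theorem \cite{John} states that $K\subseteq E_p$.

\begin{lemma}\label{lem:john}
Let $s$ be an affine function on $\RR^p$.
\begin{enumerate}
\item[(a)] If $s\ge0$ on $E_{1/4}$, then $s(c)\ge s(x)/(4p+1)$ for all $x\in K$.
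\item[(b)] Otherwise, every ellipsoid contained in $K\cap\{s\ge0\}$ has volume at most $\frac{32}{33}\operatorname{vol}(E)$.
\end{enumerate}
\end{lemma}

Part (b) is a shallow-cut form of the estimate behind the method of inscribed ellipsoids \cite{TKE}. So each constraint either has enough slack at the center or gives a cut that makes progress. (Proofs not given in the main text are in the Appendix.)

\begin{remark}
A fraction of order $1/p$ is the best possible, as a simplex shows. This is the source of the factor $n^2$. Avoiding mistakes of size $\eps$ can require slacks of order $\eps/n$, and these must be resolved from samples.
\end{remark}

\section{Formulation of the algorithm}

We first describe a general procedure. Its input is a convex body $K_0\subset\RR^p$ and an ordered list of $N$ constraints. For each constraint $j$ one can draw independent \emph{batches} of data, and a batch determines an affine function $\hat s_j$.

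\textbf{Centering procedure.} Draw one batch for each constraint. For $t=0,1,\dots$, do the following.
\begin{enumerate}
\item Compute the John ellipsoid $E$ of $K_t$.
\item If every current $\hat s_j$ is nonnegative on $E_{1/4}$, return the center of $E$.
\item Otherwise let $j$ be the first constraint that fails this test. Set $K_{t+1}=K_t\cap\{\hat s_j\ge0\}$ and replace the batch of constraint $j$ by a new one. Keep all other batches.
\end{enumerate}
When $K_0$ is a polytope, Step 1 is a convex determinant-maximization program. We assume that it is solved exactly.

\begin{lemma}\label{lem:cuts}
Suppose that all possible functions $\hat s_j$ are nonnegative on a convex body $K_*\subseteq K_0$, and that $K_0$ lies in a translate of $\rho K_*$. Then the procedure makes at most $T=\lceil33p\log\rho\rceil$ cuts and draws at most $N+T$ batches.
\end{lemma}
\begin{proof}
Every $K_t$ contains $K_*$, so the volume of the John ellipsoid falls by a factor of at most $\rho^p$ in total. By Lemma~\ref{lem:john}(b), each cut lowers its logarithm by at least $\log(33/32)\ge1/33$.
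\end{proof}

To apply the procedure to IRL, fix $\eps\in(0,1]$ and $\delta\in(0,1)$, and put
\[
\eta=\frac{\eps}{420\,n}.
\]
The variable is $x=(R,U,W)\in\RR^{3n}$. The vector $U$ serves as an upper bound on $V^*_R$, and $W$ as a lower bound on $V_R^{\pi_1}$. Let
\[
K_0=\big\{(R,U,W):\ \|R\|_\infty\le1,\quad \|U\|_\infty\le 2H,\quad\|W\|_\infty\le2H,\quad U-W\le11\eta\one\big\}.
\]
There are $N=n(k+1)$ constraints:
\begin{equation}\label{eq:cons}
\hat s_{ai}(x)=\hat D_{ai}U-R(i)\quad(a\in A,\ i\in S),\qquad\quad \hat s_{0i}(x)=R(i)-\hat D_{a_1i}W\quad(i\in S).
\end{equation}
Each constraint has its own batch of $m$ samples from the row it involves, and $\hat D$ is $D$ with that row replaced by the empirical distribution of the batch. Since a constraint involves only one row, a cut uses up only one batch.

Let $K_*\subseteq K_0$ be the cube of radius $\eta/H$ around $(0,3\eta\one,-3\eta\one)$. Each function in \eqref{eq:cons} equals $3\eta/H$ at that point and has a gradient of $\ell_1$ norm at most $3$, so it is nonnegative on $K_*$. Thus Lemma~\ref{lem:cuts} applies with $\rho=2H^2/\eta$. We set
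\begin{equation}\label{eq:par}
T=\Big\lceil99n\log\frac{2H^2}{\eta}\Big\rceil,\qquad \Lambda=\log\frac{2N^2(T+1)}{\delta},\qquad m=\Big\lceil\frac{H^3\Lambda}{\eta^2}\Big\rceil .
\end{equation}
The \emph{centering algorithm} runs the procedure with these choices and outputs the first component $\hat R$ of the returned point.

\section{Correctness and sample complexity}

Let $\mathcal N=\{R:\|R\|_\infty\le1,\ L_R(\pi_1)\le\eta\}$ be the set of bounded rewards that nearly explain the expert. It is compact and contains $0$. Let
\[
\bar\Delta_{ai}=\max_{R\in\mathcal N}\Delta_{ai}(R)
\]
be the largest gap that any of them assigns to action $a$ in state $i$. The following deterministic condition takes the place of strict separability.

\begin{theorem}\label{thm:cert}
Suppose that $\hat R,U',W'\in\RR^n$ satisfy, for all $a$ and $i$,
\begin{equation}\label{eq:cert}
D_{ai}U'-\hat R(i)\ge\frac{\bar\Delta_{ai}}{13n},\qquad D_{a_1i}W'\le\hat R(i),\qquad U'-W'\le31\eta\one .
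\end{equation}
Then for every policy $\pi$ with $L_{\hat R}(\pi)\le\eta$ and every $R\in\RR^n$,
\begin{equation}\label{eq:main}
L_R(\pi)\le\max\big\{\eps\|R\|_\infty,\ 420\,n\,L_R(\pi_1)\big\}.
\end{equation}
In particular, $\hat R$ is $\eps$-correct.
\end{theorem}
\begin{proof}
First let $R\in\mathcal N$. By \eqref{eq:tel} and the first condition,
\[
V_R^*-V_R^\pi\le\Sigma^\pi\bar\Delta\le13n\,(U'-V^\pi_{\hat R}).
\]
By \eqref{eq:tel} and the second condition, $W'\le V^{\pi_1}_{\hat R}\le V^*_{\hat R}$. The third condition now gives
\[
L_R(\pi)\le13n\big(31\eta+L_{\hat R}(\pi)\big)\le416\,n\eta\le\eps .
\]
For any $R\ne0$, apply this to $R/\max\{\|R\|_\infty,L_R(\pi_1)/\eta\}\in\mathcal N$ and use the positive homogeneity of the loss.
\end{proof}

The next two theorems are the main result.

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
Let $\eps\in(0,1]$, $\delta\in(0,1)$ and $\lambda=\log(2nH/\eps)$. On every IRL problem, the centering algorithm uses at most
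\[
(N+T)\,m=O\left(\frac{n^3(k+\lambda)}{(1-\gamma)^3\eps^2}\,\log\frac{nk\lambda}{\delta}\right)
\]
samples. With probability at least $1-\delta$, its output satisfies the conclusion of Theorem~\ref{thm:cert}, and so is $\eps$-correct.
\end{theorem}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds. Let $n\ge10$, $k\ge2$, $\gamma\ge1/2$, $\eps\le H/80$ and $\delta\le1/20$. Suppose that an algorithm, possibly adaptive and randomized, returns an $\eps$-correct reward with probability at least $1-\delta$ on every problem in Regime~3. Then on some such problem its expected number of samples is at least
\[
c_0\,\frac{n^3k}{(1-\gamma)^3\eps^2}\,\log\frac n\delta .
\]
This remains true if Definition~\ref{def:correct} is imposed only for rewards with $\|R\|_1\le1$.
\end{theorem}

In their common range the two bounds agree up to logarithmic factors. They agree up to a constant factor when $\lambda\le k\le n^{O(1)}$. Theorem~\ref{thm:upper} also gives exact recovery in the separable case.

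\begin{corollary}\label{cor:sep}
Suppose that some $R^*$ with $\|R^*\|_\infty\le1$ has $F_{ai}^TR^*\ge\beta$ for all $i$ and all $a\ne a_1$, as holds under $\beta$-strict separability. If $\eps<\gamma\beta$, then with probability at least $1-\delta$ the expert's policy is the unique optimal policy for the output of the centering algorithm.
\end{corollary}
\begin{proof}
By \eqref{eq:tel}, every $\pi\ne\pi_1$ has $L_{R^*}(\pi)\ge\gamma\beta>\eps$.
\end{proof}

The proof of Theorem~\ref{thm:upper} rests on the concentration results of the next section.

\section{Concentration inequalities}

Asking each batch to be accurate on all of $K_0$ would cost a further factor $n$. The first lemma avoids this. It shows that the returned point behaves as if it were independent of the batches that remain at the end. Reusing a test sample until its first failure is an idea from adaptive data analysis \cite{DFHPRR}.

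\begin{lemma}\label{lem:reuse}
Consider the centering procedure under the hypotheses of Lemma~\ref{lem:cuts}. For each constraint and each $x\in K_0$, let a set of batches of probability at most $\delta_0$ be declared \emph{bad for $x$}, in a jointly measurable way. Fix a finite set $X\subset K_0$. With probability at least $1-N(T+1)(|X|+1)\delta_0$, both of the following hold.
\begin{enumerate}
\item[(a)] No batch drawn by the procedure is bad for a point of $X$.
\item[(b)] None of the $N$ final batches is bad for the returned point.
\end{enumerate}
\end{lemma}

From now on put $\theta=\eta/H^2$ and $\tau=\eta/H$, and note that $\tau\le1/840$. Let $\Var_{ai}(Y)$ be the variance of $Y$ under $P_a(i)$. Call a batch from $P_a(i)$ \emph{accurate for $Y$} if
\begin{equation}\label{eq:acc}
|\hat D_{ai}Y-D_{ai}Y|\le\theta\gamma\Var_{ai}(Y)+\tau .
\end{equation}
A batch is accurate for $x=(R,U,W)$ if it is accurate for the vector, $U$ or $W$, that appears in its constraint.

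\begin{lemma}\label{lem:bern}
For a fixed $Y$ with $\|Y\|_\infty\le2H$, a batch of size $m$ is accurate for $Y$ with probability at least $1-2e^{-\Lambda}$.
\end{lemma}

The variances in \eqref{eq:acc} are unknown, and they differ from one reward to another. We absorb them by a small quadratic change of the value functions. This rests on a row-by-row form of the total variance argument of \cite{AMK}, and it gives the power $H^3$. For $R\in\mathcal N$, define
\[
x(R)=\Big(R,\quad V_R^*-2\theta (V_R^*)^2+5\eta\one,\quad V_R^{\pi_1}+2\theta(V_R^{\pi_1})^2-5\eta\one\Big).
\]
The next lemma passes from the true MDP to the empirical constraints, and the one after it passes back.

\begin{lemma}\label{lem:wit}
Let $R\in\mathcal N$. Then $x(R)\in K_0$. Moreover, each of the inequalities
\[
\hat s_{ai}(x(R))\ge(1-4\tau)\Delta_{ai}(R),\qquad \hat s_{0i}(x(R))\ge0
\]
holds whenever the batch of that constraint is accurate for $x(R)$.
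\end{lemma}

\begin{lemma}\label{lem:sound}
Let $x=(R,U,W)\in K_0$. Suppose that every constraint has a batch that is accurate for $x$, and that all functions \eqref{eq:cons} are nonnegative at $x$. Put $U'=U-2\theta U^2+10\eta\one$ and $W'=W+2\theta W^2-10\eta\one$. Then, for all $a$ and $i$,
\[
D_{ai}U'-R(i)\ge(1-8\tau)\,\hat s_{ai}(x),\qquad D_{a_1i}W'\le R(i),\qquad U'-W'\le31\eta\one .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The number of samples follows from Lemma~\ref{lem:cuts} and \eqref{eq:par}.

For each pair $(a,i)$, choose $R^{ai}\in\mathcal N$ attaining $\bar\Delta_{ai}$, and let $X$ be the set of the points $x(R^{ai})$. This set depends only on the true MDP, and $|X|+1\le N$. Declare a batch bad for $x$ if it is not accurate for $x$. By Lemma~\ref{lem:bern} and the choice of $\Lambda$, both conclusions of Lemma~\ref{lem:reuse} hold with probability at least $1-\delta$. Assume that they do.

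By Lemma~\ref{lem:wit}, no cut removes a point of $X$, so $X$ lies in the final body. Let $c$ be the returned point. For the final batches, Lemma~\ref{lem:john}(a) with $p=3n$ and Lemma~\ref{lem:wit} give
\[
\hat s_{ai}(c)\ge\frac{\hat s_{ai}(x(R^{ai}))}{12n+1}\ge\frac{(1-4\tau)\bar\Delta_{ai}}{12n+1}.
\]
The final batches are accurate for $c$, and all their functions are nonnegative at $c$. So Lemma~\ref{lem:sound} applies at $c$. Since $(1-4\tau)(1-8\tau)/(12n+1)\ge1/(13n)$ for $n\ge2$, it yields \eqref{eq:cert}.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:upper} applies without knowledge of the regime. In Regime~3 it recovers the expert exactly once $\eps<\gamma\beta$. The average number of samples per pair is then of order $n^2H^3\beta^{-2}$ up to logarithms when $\gamma\ge 1/2$, compared with $n^2H^4\beta^{-2}$ in \cite{KH19}. We do not claim that this is optimal when a margin is promised. In Regime~2, finitely many samples give a reward whose optimal policies are nearly as good as the expert. In Regime~1, where only trivial rewards make the expert optimal, \eqref{eq:main} still bounds the loss under every reward in terms of the expert's own loss. The expert may also be randomized, or have unobserved actions: any stationary policy whose transitions can be sampled may be adjoined as the action $a_1$, which changes no optimal value.

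\begin{remark}\label{rem:each}
The lower bound does not come only from asking for all rewards at once. Suppose that an algorithm need only achieve loss $\eps$ for each fixed $R\in\mathcal C$ with $\|R\|_1\le1$, with probability $1-\delta$. If $\delta\le1/(20n)$, then Theorem~\ref{thm:lower} still holds. Also, the factor $n$ in \eqref{eq:main} has the right order, even when the transitions are known. Both statements are proved in Appendix~\ref{app:lower}.
\end{remark}

The centering algorithm chooses its samples adaptively, while the data in \cite{KH19} are collected in advance. For fixed $\gamma$, adaptivity is not needed.

\begin{theorem}\label{thm:passive}
Let $\eps\in(0,1]$. There is an algorithm that fixes the number of samples from each row in advance, uses $\widetilde O(n^3kH^6/\eps^2)$ samples in total, and on every IRL problem returns an $\eps$-correct reward with probability at least $1-\delta$.
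\end{theorem}

Finally, the factor $n^2$ is the square of the dimension of the reward class. Let $\mathcal L$ be a known $d$-dimensional space of functions on $S\times A$, such as the span of $d$ features \cite{AN}. Define $\eps$-correctness \emph{in $\mathcal L$} as in Definition~\ref{def:correct}, with both rewards taken in $\mathcal L$.

\begin{theorem}\label{thm:features}
Let $\eps\in(0,1]$. For every such $\mathcal L$, a reward that is $\eps$-correct in $\mathcal L$ can be learned with probability at least $1-\delta$ from $\widetilde O(d^2nkH^5/\eps^2)$ samples. Conversely, if $6\le d\le n/2$ and $k,\gamma,\eps,\delta$ are as in Theorem~\ref{thm:lower}, then some $\mathcal L$ requires $\Omega(d^2nkH^3\eps^{-2}\log(d/\delta))$ samples.
\end{theorem}

\section{Concluding remarks}

State-only IRL can be solved from finitely many transitions in every regime, and its minimax cost is $n^2$ times that of forward reinforcement learning, up to logarithms. Two questions remain open. Theorems~\ref{thm:passive} and~\ref{thm:features} match the lower bounds in every parameter except the horizon, and we do not know the right power of $H$ in those settings. Also, our loss is uniform over starting states, as is the Bellman condition of \cite{KH19}. The rate for a single starting distribution may be smaller.

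\appendix
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma \ref{lem:john}}
\begin{proof}
(a) If $x\in K\subseteq E_p$, then $c-(x-c)/(4p)\in E_{1/4}$. Hence $s(c)-(s(x)-s(c))/(4p)\ge0$, which is the claim.

(b) After an affine change of variables, $E$ is the Euclidean unit ball $B$. If $s$ is constant, then $\{s\ge0\}$ is empty. Otherwise $\{s\ge0\}\subseteq\{x:v^Tx\ge-1/4\}$, where $v$ is the normalized gradient of $s$. Let $b+MB$ be an ellipsoid in $K\cap\{s\ge0\}$, with $M$ symmetric and positive definite. Put $q=\|Mv\|_2$, so that $v^Tb\ge q-1/4$. We must show that $\det M\le32/33$.

Suppose that $q<1/2$. For $t\in[0,1]$ the ellipsoid $tb+((1-t)I+tM)B$ lies in $K$, so $\det((1-t)I+tM)\le1$. Differentiating at $t=0$ gives $\operatorname{tr}M\le p$. The smallest of the eigenvalues $\mu_l$ of $M$ is below $1/2$, and $\log\mu-\mu+1\le0$ for all $\mu>0$. Therefore
\[
\log\det M\le\sum_l(\log\mu_l-\mu_l+1)\le\tfrac12-\log2<\log\tfrac{32}{33}.
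\]

Suppose that $q\ge1/2$. The support function $h$ of $K$ satisfies $h(w)\ge\|w\|_2$ and $h(w)-b^Tw\ge\|Mw\|_2$. Thus $h(w)-b^Tw/2\ge0$ and
\[
\big(h(w)-\tfrac12b^Tw\big)^2=h(w)\big(h(w)-b^Tw\big)+\tfrac14(b^Tw)^2\ge w^T\big(M+\tfrac14bb^T\big)w .
\]
So $K$ contains the ellipsoid $b/2+(M+bb^T/4)^{1/2}B$. By the maximality of $B$,
\[
\det M\cdot\big(1+\tfrac14b^TM^{-1}b\big)\le1 .
\]
The Cauchy--Schwarz inequality gives $b^TM^{-1}b\ge(v^Tb)^2/(v^TMv)\ge(q-1/4)^2/q\ge1/8$. Hence $\det M\le32/33$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reuse}}
\begin{proof}
For each constraint $j$, draw independent batches $Z_{j,0},\dots,Z_{j,T}$ in advance, and let the procedure use them in this order. By the union bound, (a) fails with probability at most $N(T+1)|X|\delta_0$.

Fix $(j,u)$. Consider a modified run in which constraint $j$ passes the test automatically whenever its current batch is $Z_{j,u}$. The proof of Lemma~\ref{lem:cuts} applies to this run, so it returns a point $c^{j,u}\in K_0$. The run never reads $Z_{j,u}$, so $c^{j,u}$ is independent of $Z_{j,u}$. Hence $Z_{j,u}$ is bad for $c^{j,u}$ with probability at most $\delta_0$.

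Now suppose that $Z_{j,u}$ is a final batch of the actual run. Then $j$ was never the first failing constraint while this batch was current. By induction on $t$, the two runs make the same cuts and stop at the same time. So the actual run returns $c^{j,u}$. A union bound over $(j,u)$ shows that (b) fails with probability at most $N(T+1)\delta_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bern}}
\begin{proof}
Let $i'\sim P_a(i)$ and $Z=\pm(Y(i')-P_a(i)Y)$. Then $|\theta Z|\le4\tau\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\EE e^{\theta Z}\le\exp(\theta^2\Var_{ai}(Y))$. By Markov's inequality, the mean of $m$ independent copies of $Z$ exceeds $\theta\Var_{ai}(Y)+\tau$ with probability at most $e^{-m\theta\tau}\le e^{-\Lambda}$. Take both signs and multiply by $\gamma<1$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:wit} and \ref{lem:sound}}

We drop the subscripts of $D$, $\hat D$ and $\Var$, and note that $D(\eta\one)=\tau$. Both proofs use the inequality
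\begin{equation}\label{eq:var}
\gamma\Var(Y)\le2\|Y\|_\infty|DY|-D(Y^2).
\end{equation}
To prove it, put $\mu=P_a(i)Y$. Then
\[
\gamma\Var(Y)\le\gamma P_a(i)Y^2-\gamma^2\mu^2=-D(Y^2)+(Y(i)-\gamma\mu)(Y(i)+\gamma\mu),
\]
and $Y(i)-\gamma\mu=DY$.

\begin{proof}[Proof of Lemma~\ref{lem:wit}]
Write $x(R)=(R,U,W)$. Both value functions are bounded by $H$, and $2\theta H^2=2\eta$. So $U$ and $W$ are bounded by $H+5\eta\le2H$. Also $U-W\le(L_R(\pi_1)+10\eta)\one\le11\eta\one$. Hence $x(R)\in K_0$.

The maps $z\mapsto z\pm2\theta z^2$ are Lipschitz on $[-H,H]$ with constant $1+4\tau\le\sqrt2$, so they at most double a variance. With $V=V_R^*$, \eqref{eq:acc} and \eqref{eq:var} give
\begin{align*}
\hat DU&\ge DU-2\theta\gamma\Var(V)-\tau\\
&\ge\big(DV-2\theta D(V^2)+5\tau\big)-2\theta\big(2H|DV|-D(V^2)\big)-\tau
=DV-4\tau|DV|+4\tau .
\end{align*}
Here $DV=R(i)+\Delta_{ai}(R)$, so $|DV|\le1+\Delta_{ai}(R)$. This proves the first inequality.

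Now take $V=V_R^{\pi_1}$ and $a=a_1$, so that $DV=R(i)$. The same computation with the signs reversed gives $\hat DW\le DV+4\tau|DV|-4\tau\le R(i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Suppose that a batch is accurate for $Y$, where $\|Y\|_\infty\le2H$, and put $e=|\hat DY-DY|$. By \eqref{eq:acc} and \eqref{eq:var}, $e\le4\tau(|\hat DY|+e)-\theta D(Y^2)+\tau$. Since $4\tau\le1/2$,
\begin{equation}\label{eq:emp}
e\le8\tau|\hat DY|-2\theta D(Y^2)+2\tau .
\end{equation}
Take $Y=U$ and $s=\hat s_{ai}(x)\ge0$. Then $\hat DU=R(i)+s$, and \eqref{eq:emp} gives
\[
DU\ge R(i)+s-8\tau(1+s)+2\theta D(U^2)-2\tau .
\]
This says that $DU'-R(i)\ge(1-8\tau)s$. Next take $Y=W$ and $s=\hat s_{0i}(x)\ge0$. Then $\hat DW=R(i)-s$, and \eqref{eq:emp} gives
\[
DW\le R(i)-s+8\tau(1+s)-2\theta D(W^2)+2\tau .
\]
Hence $DW'\le R(i)$. Finally, $U'-W'\le U-W+20\eta\one\le31\eta\one$.
\end{proof}

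\subsection{Proof of Theorem \ref{thm:lower} and Remark \ref{rem:each}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell,q\ge1$ be integers with $4\ell(q+1)+2\le n$. We prove the lower bound
\begin{equation}\label{eq:lb}
\frac{q(k-1)\ell^3H^3}{1000\,\eps^2}\,\log\frac\ell\delta .
\end{equation}
The theorem is the case $q=1$, $\ell=\lfloor(n-2)/8\rfloor$. There $\ell\ge n/17$ and $(\ell/\delta)^2\ge n/\delta$.

\emph{The problems.} There are two states $g,b$, there are $4\ell$ states $x_1,\dots,x_{4\ell}$, and there are $4\ell$ groups of $q$ \emph{decision states} each. Any remaining states are padding. Write $e_i$ for the point mass at $i$. Every row has the form
\[
P_a(i)=\gamma e_i+(1-\gamma)\nu_{ai}.
\]
If $i$ is not a decision state, then $\nu_{a_1i}=e_g$, and $\nu_{ai}=e_b$ for $a\ne a_1$. If $i$ is in group $j$, then
\[
\nu_{a_1i}=\tfrac12e_{x_j}+\tfrac14e_g+\tfrac14e_b,\qquad
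\nu_{ai}=\tfrac1{8\ell}\sum_le_{x_l}+(\tfrac14-\xi_{ai})e_g+(\tfrac14+\xi_{ai})e_b\quad(a\ne a_1).
\]
Put $\xi=5\eps/(\ell H)$, so that $\ell\xi\le1/16$. A \emph{marking} $\mathcal M$ is a set of $\ell-1$ or $\ell$ pairs $(a,i)$, with $a\ne a_1$ and $i$ a decision state, that has at most one pair in each group. In the problem indexed by $\mathcal M$, we set $\xi_{ai}=-\xi$ on marked pairs and $\xi_{ai}=\xi$ on the others. Let $\xi_j$ be the least value of $\xi_{ai}$ in group $j$, and let $\Xi=\sum_j\xi_j$. Then $2\ell\xi\le\Xi\le4\ell\xi$.

\emph{The gaps.} For a reward $R$, put
\[
u=R(g)-R(b),\qquad y_j=\tfrac12\Big(R(x_j)-\tfrac1{4\ell}\sum_lR(x_l)\Big),
\]
so that $\sum_jy_j=0$. The Bellman equation reads
\[
V_R^*(i)=\frac{R(i)}{1-\gamma^2}+\frac\gamma{1+\gamma}\max_a\nu_{ai}V_R^* .
\]
The last term is the same at all non-decision states, and every $\nu_{ai}$ is supported on those states. So for $a\ne a_1$,
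\begin{equation}\label{eq:gaps}
\Delta_{ai}(R)-\Delta_{a_1i}(R)=\frac\gamma{1+\gamma}\cdot
\begin{cases}y_j+\xi_{ai}u&\text{if $i$ is in group $j$,}\\ u&\text{if $i$ is not a decision state.}\end{cases}
\end{equation}
Every row stays in place with probability at least $\gamma$, so \eqref{eq:tel} gives $L_R(\pi)\ge\Delta_{\pi(i)i}(R)/(1-\gamma^2)$ for all $i$. Put $\kappa=\gamma H/(1+\gamma)^2$, which is at least $2H/9$.

\emph{What correctness requires.} For each $j$, define $R^j$ by
\[
R^j(g)=\tfrac12,\qquad R^j(x_l)=-\xi_l+\Xi\,\one[l=j],
\]
and $R^j=0$ elsewhere. Then $\|R^j\|_1\le\frac12+8\ell\xi\le1$. For this reward $u=1/2$, and in group $l$,
\[
y_l+\xi_{ai}u=\tfrac12\big(\xi_{ai}-\xi_l+\Xi\,\one[l=j]\big)\ge0 .
\]
Thus $R^j\in\mathcal C$. The average of the $R^j$ makes all the differences \eqref{eq:gaps} positive, so the problem is in Regime~3. A policy that departs from the expert in group $j$ has loss at least $\kappa\Xi/2\ge10\eps/9$ under $R^j$.

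From now on $u$ and $y_j$ refer to the algorithm's output. If the output is $\eps$-correct, then $a_1$ must be its only optimal action at every decision state. Hence $y_j+\xi_ju>0$ for all $j$. Summing over $j$ gives $u>0$. When $u>0$, put $z_j=y_j/(\xi u)$. We have shown that the event
\[
G_{\mathcal M}=\{u>0,\ \ z_j>1\text{ for marked groups},\ \ z_j>-1\text{ for all groups}\}
\]
satisfies $\PP_{\mathcal M}(G_{\mathcal M})\ge1-\delta$. This is the only property of the algorithm used below. Since $\sum_jz_j=0$, on $G_{\mathcal M}$ at least half of the groups have $z_j\le1$, and these groups are unmarked.

\emph{Change of measure.} Choose a marking $\mathcal M$ of size $\ell-1$ uniformly. Then choose a pair $f$ uniformly among the $(3\ell+1)q(k-1)$ non-expert pairs in unmarked groups. Let $j(f)$ be its group, and let $\mathcal M'=\mathcal M\cup\{f\}$. Given $\mathcal M'$, the pair $f$ is uniform in $\mathcal M'$. Define the event
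\[
B_{\mathcal M,f}=G_{\mathcal M}\cap\{z_{j(f)}\le1\}.
\]
By the previous paragraph, $p_0:=\EE\,\PP_{\mathcal M}(B_{\mathcal M,f})\ge(1-\delta)/2$.

Now fix $\mathcal M'$. On $B_{\mathcal M'\setminus\{f\},f}$, the group $j(f)$ is the only group marked by $\mathcal M'$ with $z_j\le1$. So these $\ell$ events are disjoint from each other and from $G_{\mathcal M'}$. Hence $p_1:=\EE\,\PP_{\mathcal M'}(B_{\mathcal M,f})\le\delta/\ell$.

The problems $\mathcal M$ and $\mathcal M'$ differ only in row $f$. The Kullback--Leibler divergence between the two versions of that row is
\[
\mathrm{KL}_0=\frac{2\xi}{H}\log\frac{1+4\xi}{1-4\xi}\le\frac{22\xi^2}H .
\]
Let $N_f$ be the number of samples drawn from row $f$. By \cite[Lemma~1]{KCG}, every event $B$ determined by the run satisfies $\EE_{\mathcal M}[N_f]\,\mathrm{KL}_0\ge\kl(\PP_{\mathcal M}(B),\PP_{\mathcal M'}(B))$, where $\kl$ is the binary divergence. Let $\bar m$ be the largest expected number of samples over our problems. Averaging over $(\mathcal M,f)$ and using the joint convexity of $\kl$, we obtain
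\[
\frac{\bar m}{3\ell q(k-1)}\cdot\frac{22\xi^2}H\ \ge\ \kl(p_0,p_1)\ \ge\ p_0\log\frac1{p_1}-\log2\ \ge\ \frac15\log\frac\ell\delta .
\]
The last step uses $\delta\le1/20$. Substituting the value of $\xi$ gives \eqref{eq:lb}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:each}]
For the first statement, a union bound over the $4\ell$ rewards $R^j$ gives $\PP_{\mathcal M}(G_{\mathcal M})\ge1-4\ell\delta$, and $4\ell\delta\le1/20$. So \eqref{eq:lb} holds with $\log(1/(4\delta))$ in place of $\log(\ell/\delta)$. This is at least $\frac12\log(n/\delta)$.

For the second, take $q=1$, $\ell=\lfloor(n-2)/8\rfloor$ and all $\xi_{ai}=0$. Every reward $\hat R$ has $y_j\le0$ for some $j$, so one of its optimal policies $\pi$ departs from the expert in group $j$. Let $R$ be the indicator of $x_j$. No decision state is entered from another state, so \eqref{eq:tel} and \eqref{eq:gaps} give $L_R(\pi_1)=\kappa/(8\ell)$ and
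\[
L_R(\pi)\ge(4\ell-1)L_R(\pi_1)\ge H/12 .
\]
For $\eps<H/12$, the factor $420n$ in \eqref{eq:main} therefore cannot be replaced by a number below $4\ell-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:passive}}
\begin{proof}
We look for a value function first and convert it into a reward at the end. Overfitting is removed by repeated correction with fresh samples, in the manner of the golfing scheme \cite{Gross}.

\emph{Costly pairs.} Let $G$ be the matrix with rows $G_j=P_{a_1}(i)-P_a(i)$, indexed by the pairs $j=(a,i)$ with $a\ne a_1$. Put $\omega=\eps/H^2$. Call $j$ \emph{costly} if some $v^j\in[-1,1]^n$ has $Gv^j\ge0$ and $G_jv^j\ge\omega$, and fix one such $v^j$ for each costly $j$.

If $R\in\mathcal C$ and $\|R\|_\infty\le1$, then $v=V_R^*/H$ lies in $[-1,1]^n$, satisfies $Gv\ge0$, and has $\Delta_j(R)=\gamma HG_jv$. By \eqref{eq:tel}, a policy that uses no costly pair has loss at most $H^2\omega=\eps$. So it suffices to find a reward whose optimal policies use no costly pair.

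\emph{Samples.} Put
\[
\sigma=\frac\omega{16(n+1)},\qquad t_0=\lceil\log_4(8n+8)\rceil,\qquad\Lambda'=\log\frac{10(t_0+1)(nk)^2}\delta,\qquad m'=\Big\lceil\frac{8\Lambda'}{\sigma^2}\Big\rceil .
\]
Form independent empirical estimates $\hat G^0,\dots,\hat G^{t_0}$ of $G$. Each row of each estimate uses its own $m'$ pairs of samples. Also form an independent estimate $\tilde P$ of $P$ from $\lceil H^2\rceil m'$ samples per row. The total number of samples is as stated.

For a fixed $v$, the entries of $(\hat G^t-G)v$ are independent and sub-Gaussian with variance proxy $4\|v\|_\infty^2/m'$. So each of them exceeds $\sigma\|v\|_\infty$ in absolute value with probability at most $2e^{-\Lambda'}$. Let $\|z\|_*$ be the sum of the $n+1$ largest entries of $|z|$, or of all entries if there are fewer. We assume that
\begin{align}
\|(\hat G^0-G)v^j\|_\infty&\le\sigma&&\text{for all costly }j,\label{eq:p1}\\
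\|(\hat G^t-G)v\|_*&\le(n+1)\sigma\|v\|_\infty&&\text{for all }t\text{ and all }v.\label{eq:p2}
\end{align}
The first fails with probability at most $2(nk)^2e^{-\Lambda'}$. For the second, it suffices to check the $2^n$ vertices of the cube and at most $(2nk)^{n+1}$ signed sums of at most $n+1$ entries. Each such sum exceeds $(n+1)\sigma$ with probability at most $e^{-(n+1)\Lambda'}$. So \eqref{eq:p2} fails with probability at most $(t_0+1)\,4nk\,e^{-\Lambda'}$.

\emph{A solvability property.} Let $J$ be the set of those $j$ for which some $w^j\in[-1,1]^n$ has $\hat G^0w^j\ge-\sigma\one$ and $\hat G^0_jw^j\ge\omega-\sigma$. By \eqref{eq:p1}, $J$ contains every costly pair. We claim that for each $z\ge0$ there is a $v$ with
\begin{equation}\label{eq:solve}
\hat G^0_jv\ge z_j\ \text{ for all }j\in J,\qquad\|v\|_\infty\le2\|z\|_*/\omega .
\end{equation}
By homogeneity we may take $\|z\|_*=\omega/2$. By Helly's theorem, it suffices to satisfy any set $I\subseteq J$ of at most $n+1$ of the inequalities inside the cube $[-1,1]^n$. Put $\alpha_j=(z_j+\sigma)/\omega$ for $j\in I$. These weights sum to at most $1$. So $v=\sum_{j\in I}\alpha_jw^j$ lies in the cube, and $\hat G^0_jv\ge\alpha_j\omega-\sigma=z_j$ for $j\in I$. This proves the claim.

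\emph{Correction.} Let $z^1=8\sigma\one$. For $t=1,\dots,t_0$, let $v_t$ solve \eqref{eq:solve} for $z^t$, and put $z^{t+1}=|(\hat G^t-\hat G^0)v_t|$. We have $\|z^1\|_*\le\omega/2$, and \eqref{eq:p2} gives
\[
\|z^{t+1}\|_*\le2(n+1)\sigma\|v_t\|_\infty\le\|z^t\|_*/4 .
\]
Hence $\|v_t\|_\infty\le4^{1-t}$ and $z^{t_0+1}\le\sigma\one$.

The vector $v_t$ is independent of $\hat G^t$. So, except with probability $2t_0nk\,e^{-\Lambda'}$, we have $\|(\hat G^t-G)v_t\|_\infty\le\sigma\|v_t\|_\infty$ for all $t$. Then $G_jv_t\ge z^t_j-z^{t+1}_j-4^{1-t}\sigma$ for $j\in J$. Summing over $t$, we find that $\bar v=\sum_tv_t$ satisfies $\|\bar v\|_\infty\le2$ and $G_j\bar v\ge5\sigma$ for all $j\in J$.

\emph{The reward.} Output $\hat R(i)=\bar v(i)-\gamma\max_a\tilde P_a(i)\bar v$. By Hoeffding's inequality, except with probability $2nk\,e^{-\Lambda'}$, we have $|(\tilde P_a(i)-P_a(i))\bar v|\le\sigma/H$ for all $a$ and $i$. Then $\bar v$ solves the true Bellman optimality equation for $\hat R$ up to an error $\sigma/H$, so $\|V^*_{\hat R}-\bar v\|_\infty\le\sigma$. Therefore $G_jV^*_{\hat R}\ge3\sigma>0$ for $j\in J$, and no optimal policy for $\hat R$ uses a costly pair. The four failure probabilities sum to at most $\delta$.
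\end{proof}

\subsection{Proof of Theorem \ref{thm:features}}
\begin{proof}
\emph{Upper bound.} For $r\in\mathcal L$, put $\Phi_{ai}(r)=D_{ai}V_r^{\pi_1}-r(i,a)$. This is linear in $r$. The expert is optimal for $r$ exactly when $\Phi(r)\ge0$. As in \eqref{eq:tel}, $V_r^{\pi_1}-V_r^\pi=\Sigma^\pi\Phi(r)$.

Run the centering procedure in $\mathcal L$, with $K_0=\{r\in\mathcal L:\|r\|_\infty\le1\}$ and one constraint for each pair $(a,i)$. Put $\zeta=\eps/(10dH)$ and $h=\lceil H\log(4H/\zeta)\rceil$. A batch consists of $m''$ pairs of $h$-step trajectories from $i$. In each pair, the first trajectory follows the expert, and the second plays $a$ once and then follows the expert. Let $\hat\Phi_{ai}(r)$ be the average difference of their discounted returns, and let $\hat s_{ai}=\hat\Phi_{ai}+\zeta$.

Since $|\hat\Phi_{ai}(r)|\le2H\|r\|_\infty$, Lemma~\ref{lem:cuts} applies with $K_*=\frac\zeta{2H}K_0$. It gives at most $T''=\lceil33d\log(2H/\zeta)\rceil$ cuts.

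Call a batch bad for $r\in K_0$ if $|\hat\Phi_{ai}(r)-\Phi_{ai}(r)|>\zeta$. Truncation contributes at most $2H\gamma^h\le\zeta/2$ to this error. By Hoeffding's inequality, a batch is bad with probability at most $2\exp(-m''\zeta^2/(32H^2))$. Take
\[
m''=\Big\lceil\frac{32H^2}{\zeta^2}\log\frac{2nk(nk+1)(T''+1)}\delta\Big\rceil .
\]
Let $X$ contain, for each $(a,i)$, a maximizer $r^{ai}$ of $\Phi_{ai}$ over $\{r\in K_0:\Phi(r)\ge0\}$. The conclusions of Lemma~\ref{lem:reuse} hold with probability at least $1-\delta$. In that case no cut removes a point of $X$. By Lemma~\ref{lem:john}(a), the returned point $\hat r$ satisfies
\[
\Phi_{ai}(\hat r)+2\zeta\ \ge\ \hat s_{ai}(\hat r)\ \ge\ \frac{\hat s_{ai}(r^{ai})}{4d+1}\ \ge\ \frac{\Phi_{ai}(r)}{4d+1}
\]
for every $r\in K_0$ with $\Phi(r)\ge0$. If $\pi$ is optimal for $\hat r$, then $\Sigma^\pi\Phi(\hat r)\le0$. Applying $\Sigma^\pi$ therefore gives $L_r(\pi)\le2(4d+1)H\zeta\le\eps$. The number of samples is at most $2hm''(nk+T'')$. This is $\widetilde O(d^2nkH^5/\eps^2)$, because $d\le nk$.

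\emph{Lower bound.} Use the problems of Appendix~\ref{app:lower} with $\ell=\lfloor(d-2)/4\rfloor$ and $q=\lfloor n/(8\ell)\rfloor$. Then $4\ell(q+1)+2\le n$, $\ell\ge d/9$ and $q\ell\ge n/16$. Let $\mathcal L$ be the space of state-only rewards supported on a fixed set of $d$ states that includes $g,b,x_1,\dots,x_{4\ell}$. All the rewards $R^j$ belong to $\mathcal L$. So the proof of \eqref{eq:lb} applies unchanged and gives the stated bound.
\end{proof}

\end{document}
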